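\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}
\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cP{\mathcal{P}}\def\cS{\mathcal{S}}
\def\sF{\mathscr{F}}\def\sL{\mathscr{L}}\def\fA{\mathfrak{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator*{\esssup}{ess\,sup}

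\title{Sharp Bellman principles for vector-valued robust control\\ without suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:}
Cialenco and Kov\'a\v{c}ov\'a proved a strong Bellman's principle for robust control with vector losses, assuming that vector suprema exist and that the models are rectangular with respect to the order. We drop the first assumption and replace the second by ordinary scalar rectangularity. The horizon is finite, losses are bounded, the models are mutually equivalent, and the order is given by any closed convex solid cone $C\subsetneq\bR^d$. The backward recursion then recovers the value function up to a constant $\kappa(C)$, measured against the spread of the expected losses. For $C$-valued losses it does so up to a factor $\kappa_+(C)$. Neither constant depends on the horizon or on the models, and for every cone both are the best constants with this property. For $d\geq2$ the largest value of $\kappa(C)$ is $d-1$. For the Loewner order on real symmetric $n\times n$ matrices, $\kappa=n$ and $\kappa_+=(n+2)/3$. We also determine when the recursion is exact. Under a non-degeneracy condition that every finite family of equivalent models satisfies, it is exact for all control problems if and only if the family is rectangular and either suprema exist or the uncertainty is confined to one node of the filtration.

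\medskip\noindent\textsc{Keywords:} robust stochastic control; multi-objective criteria; set-valued Bellman's principle; rectangularity; Riesz interpolation; Loewner order.

\smallskip\noindent\textsc{MSC2020:} Primary 90C39; Secondary 90C29, 93E20, 46A40.
}

\section{Introduction}

A controller who does not know the law of a stochastic system may minimize the worst expected loss over a family of models. For scalar losses, dynamic programming applies when the family is rectangular \cite{ES03,Iye05,Sha16}; see \cite{GSW24} for converse results on Markov decision processes. For vector losses and a known model, the value function is a set and satisfies a set-valued Bellman's principle \cite{KR21,FKNR26}.

Cialenco and Kov\'a\v{c}ov\'a \cite{CK24} combined the two settings. They order $\bR^d$ by a convex cone $C$ and take the worst case to be the least upper bound of the expected losses over finitely many models. Their strong Bellman's principle \cite[Theorems 3.7 and 3.8]{CK24} assumes that such bounds exist and satisfy a tower property, called $\preceq$-rectangularity. They leave open how to verify this property for a general preorder \cite[Remark 3.5(iii)]{CK24}.

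Existence of suprema is a strong requirement. A closed pointed cone that meets it is an orthant in suitable coordinates. This excludes the Loewner order on second moment matrices, the Lorentz cones in dimension at least three, and every polyhedral cone with more than $d$ facets. The \emph{set} of upper bounds of the expected losses still makes sense for these orders. We use it to define a value function $\cP_t$ and its backward recursive counterpart $\cB_t$. When suprema exist, these are the upper sets generated by the two value functions of \cite{CK24}.

Our \textbf{first} result is a Bellman's principle for every closed solid cone, under scalar rectangularity (Theorem~\ref{th:main}). If the expected losses of a control lie between $M-R$ and $M+R$, then $M+\kappa(C)R\in\cl\cB_t$. If the loss takes values in $C$, then
\[
\kappa_+(C)\,\cP_t\subseteq\cl\cB_t\subseteq\cl\cP_t .
\]
The two constants depend on the cone alone. Thus the errors made at successive steps of the recursion stay bounded in total, however long the horizon.

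\textbf{Second}, both constants are optimal for each individual cone, already for finite trees and finitely many models (Theorem~\ref{th:sharp}). For $d\geq2$ we prove $\kappa(C)\leq d-1$, which is attained, and $\kappa_+(C)\leq\min\{d/2,d^{3/4}\}$. We compute both constants for the Lorentz cones and for real positive semidefinite matrices.

\textbf{Third}, we characterize the strong principle $\cP_t=\cB_t$ (Theorem~\ref{th:strong}). For finite families, and more generally under condition \eqref{eq:nondeg}, it holds for all control problems exactly when the family is rectangular and either suprema exist or the models disagree at no more than one node. For closed cones this answers the question of \cite{CK24}, and it also covers the cones without suprema.

Several earlier ideas are close to ours. For an uncontrolled loss, $\cP_t=\cB_t$ is a form of multi-portfolio time consistency, for which \cite{FR15} gives a general dual criterion. Recursions of Loewner upper bounds are used for switched systems in \cite{GS17}. On one particular two-period tree, $\cB_0$ is the matrix cube relaxation of Ben-Tal and Nemirovski \cite{BN02}, whose analogues for general cones are studied in \cite{BJN20}. That tree does not give the worst case in general; see Example~\ref{ex:cube}. The use of a square to detect non-simplicial cones goes back to Namioka and Phelps \cite{NP69}; see also \cite{ALPP21}, and \cite{Pre26} for a use in two-stage robust linear programming. Our constants are relatives of the robustness of entanglement \cite{VT99,ALP19} and of the data hiding ratio, for which the upper bound $d$ is proved in \cite{LPW18}. The proof of optimality uses a statistical review in the spirit of Radner \cite{Rad85}.

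We allow infinitely many models. On the other hand, we assume bounded losses, equivalent models and a closed cone, whereas \cite{CK24} is formulated for integrable losses and absolutely continuous models and does not require closedness.

Section~\ref{sec:prelim} describes the model and the two constants. Section~\ref{sec:dpp} contains the Bellman principles. Section~\ref{sec:special} treats the Lorentz and Loewner orders, and Section~\ref{sec:example} gives a two-period example.

\section{Preliminaries}\label{sec:prelim}

Fix a horizon $T$ and random vectors $Z_1,\dots,Z_T$ on $(\Omega,\sF,\bP)$. Let $\sF_t=\sigma(Z_1,\dots,Z_t)$, with $\sF_0$ trivial. We write $\sL_t(G)$ for the bounded $\sF_t$-measurable random variables with values in $G$, and $\cl$ for closure in the $L^\infty$ norm. Relations between random variables hold almost surely.

The models are probability measures $\bQ_\theta$ equivalent to $\bP$, indexed by a non-empty set $\Theta$. Their conditional expectations given $\sF_t$ are denoted by $\bE_t^\theta$. For $\xi\in\sL_T(\bR)$ put
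\[
\cE_t\xi=\esssup_{\theta\in\Theta}\bE^\theta_t\xi .
\]
Then $\cE_t(\alpha\xi+\beta)=\alpha\cE_t\xi+\beta$ for $\alpha\in\sL_t(\bR_+)$ and $\beta\in\sL_t(\bR)$. As in \cite[Definition 4.3]{CK24}, $\Theta$ is \emph{$m$-rectangular} if $\cE_t\cE_{t+1}=\cE_t$ for all $t<T$. In that case $\cE_s\cE_t=\cE_s$ whenever $s\leq t$.

A \emph{control problem} consists of measurable dynamics $S_{t+1}=F(t,S_t,\varphi_t,Z_{t+1})$ in a Euclidean state space, non-empty sets $\fA_t(S_t)$ of admissible $\sF_t$-measurable controls, and a bounded measurable loss function $\ell$ with values in $\bR^d$. The set $\fA^t(S_t)$ consists of all $\varphi=(\varphi_t,\dots,\varphi_{T-1})$ with $\varphi_s\in\fA_s(S_s^\varphi)$ for every $s$. The state may record the history of $Z$. Hence every $X\in\sL_T(\bR^d)$ is the terminal loss of a problem with a single admissible control.

\subsection{Ordering cones}

Let $C\subsetneq\bR^d$ be a closed convex cone that is solid, meaning $\Int C\neq\emptyset$. Write $x\preceq y$ for $y-x\in C$, and let $C^+$ be the dual cone. The value functions below are invariant under adding vectors from $C\cap(-C)$. We therefore pass to the quotient by this subspace and \emph{assume that $C$ is pointed}. For a general preorder, the constants and the dimension $d$ refer to the quotient.

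For $e\in\Int C$, let $\|\cdot\|_e$ be the norm with unit ball $\{x:-e\preceq x\preceq e\}$, and let $\|\cdot\|_e^*$ be its dual norm. For $u\in C^+$ we have $\|u\|_e^*=\ip ue$. The set $\Delta_e=\{u\in C^+:\ip ue=1\}$ is compact and spans $\bR^d$.

The cone is \emph{simplicial} if it is generated by a basis of $\bR^d$. By classical results of Riesz and Yudin \cite{AT07}, the following are equivalent for a closed pointed solid cone in $\bR^d$: it is simplicial; every finite non-empty set has a supremum; whenever $x_i\preceq z_j$ for $i,j\in\{1,2\}$, some $m$ satisfies $x_i\preceq m\preceq z_j$ for all $i,j$.

\begin{lemma}\label{lem:riesz}
Suppose that $C$ is not simplicial, and let $e\in\Int C$. There are vectors $x_i\preceq z_j$, $i,j\in\{1,2\}$, and $\gamma>0$ with the following properties.
\begin{enumerate}[(a)]
\item No $m$ satisfies $x_i\preceq m\preceq z_j+\gamma e$ for all $i,j$.
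\item Put $a=\frac12(x_1-x_2)$, $b=\frac12(z_1-z_2)$ and $y=\frac12(z_1+z_2-x_1-x_2)$. Then $\pm a\pm b\preceq y$ for all four choices of signs, but there are no $g\succeq\pm a$ and $h\succeq\pm b$ with $g+h\preceq y+\gamma e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take four vectors for which interpolation fails. Order intervals are compact, so (a) holds for small $\gamma$. The four vectors $y\pm a\pm b$ are the differences $z_j-x_i$. If $g,h$ as in (b) existed, then $m=g+\frac12(x_1+x_2)$ would contradict (a).
\end{proof}

\subsection{Upper bounds of random vectors}

For $X\in\sL_T(\bR^d)$ define
\begin{align*}
U_t(X)&=\{Y\in\sL_t(\bR^d):\ \bE_t^\theta X\preceq Y\text{ for all }\theta\in\Theta\}\\
&=\{Y\in\sL_t(\bR^d):\ \cE_t\ip uX\leq\ip uY\text{ for all }u\in C^+\}.
\end{align*}
The two descriptions agree because $C$ is an intersection of countably many closed half-spaces. A \emph{recursive bound} for $X$ is a sequence $Y_s\in\sL_s(\bR^d)$, $t\leq s\leq T$, with
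\[
X\preceq Y_T,\qquad \bE_s^\theta Y_{s+1}\preceq Y_s\quad\text{for all }\theta\in\Theta,\ t\leq s<T .
\]
Let $N_t(X)$ be the set of initial values $Y_t$ of such sequences. Conditional expectations preserve $\preceq$, so the tower property gives
\begin{equation}\label{eq:NU}
N_t(X)\subseteq U_t(X).
\end{equation}
Both sets are shifted by $M$ when $M\in\sL_t(\bR^d)$ is added to $X$, and both are stable under adding elements of $\sL_t(C)$. In particular,
\begin{equation}\label{eq:closure}
Y\in\cl N_t(X)\quad\Longrightarrow\quad Y+\varepsilon e\in N_t(X)\quad\text{for all }\varepsilon>0,\ e\in\Int C .
\end{equation}

\subsection{Two constants of a cone}

Let $x\otimes v$ denote the linear map $c\mapsto\ip vc\,x$. From now on $K$ stands for either $\bR^d$ or $C$; it will be the range of the loss. Let $\cS_K$ be the cone of finite sums $\sum_jx_j\otimes v_j$ with $x_j\in K$ and $v_j\in C^+$. The cone $\cS_{\bR^d}$ contains all linear maps. The cone $\cS_C$ is closed, since $C$ and $C^+$ have compact bases.

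\begin{definition}
Let $e\in\Int C$. A \emph{test pair} is a pair $(\Gamma,w)\in\cS_K\times\Delta_e$ such that
\begin{equation}\label{eq:test}
\|\Gamma c\|_e\leq\ip wc\qquad\text{for all }c\in C .
\end{equation}
Let $\kappa_K(C,e)$ be the supremum of $\tr\Gamma$ over all test pairs, and put
\[
\kappa(C)=\sup_{e\in\Int C}\kappa_{\bR^d}(C,e),\qquad \kappa_+(C)=\sup_{e\in\Int C}\kappa_C(C,e).
\]
\end{definition}

The pair $(e\otimes w,w)$ shows that $\kappa_K(C,e)\geq1$. Call a test pair \emph{strict} if \eqref{eq:test} is strict for $c\neq0$; then $w\in\Int C^+$. Every test pair is a limit of the strict pairs $((1-\varepsilon)\Gamma,(1-\varepsilon)w+\varepsilon w_0)$, where $w_0\in\Delta_e\cap\Int C^+$.

A \emph{$\lambda$-decomposition} is a finite family of vectors $c_i\in C$ and $u_i\in\bR^d$ with
\begin{equation}\label{eq:decomp}
\|u_i\|_e^*\leq1,\qquad\sum_ic_i\preceq\lambda e,\qquad x\preceq\sum_i\ip{u_i}x\,c_i\quad\text{for all }x\in K .
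\end{equation}

\begin{lemma}\label{lem:dual}
If a $\lambda$-decomposition exists, then $\kappa_K(C,e)\leq\lambda$; this remains true with integrals in place of sums. Conversely, a $\lambda$-decomposition exists for every $\lambda>\kappa_K(C,e)$.
\end{lemma}
\begin{proof}
Let $(\Gamma,w)$ be a test pair with $\Gamma=\sum_jx_j\otimes v_j$. By \eqref{eq:decomp} and \eqref{eq:test},
\[
\tr\Gamma=\sum_j\ip{v_j}{x_j}\leq\sum_{i,j}\ip{u_i}{x_j}\ip{v_j}{c_i}=\sum_i\ip{u_i}{\Gamma c_i}\leq\sum_i\ip w{c_i}\leq\lambda .
\]

For the converse, let $\mathcal D$ be the convex set of maps $\sum_ic_i\otimes u_i$ with $c_i\in C$, $\|u_i\|^*_e\leq1$ and $\sum_ic_i\preceq e$. Let $\mathcal M$ be the cone of linear maps that send $K$ into $C$. It is the dual cone of $\cS_K$ under the pairing $\tr(\Gamma\Phi)$. Suppose that no $\lambda$-decomposition exists, that is, $\mathrm{Id}\notin\lambda\mathcal D-\mathcal M$. Separation and the bipolar theorem give $0\neq\Gamma\in\cS_K$ with
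\[
\tr\Gamma\geq\lambda\sup_{\Phi\in\mathcal D}\tr(\Gamma\Phi)=\lambda\rho(e),
\quad\text{where}\quad
\rho(c)=\sup\Big\{\sum_i\|\Gamma c_i\|_e:\ c_i\in C,\ \sum_ic_i=c\Big\}.
\]
The function $\rho$ is finite on $C$, because $\|\Gamma\cdot\|_e$ is bounded on $C$ by a linear function. It is positively homogeneous and superadditive, hence concave. Let $w$ be a supergradient of $\rho$ at the interior point $e$. By homogeneity, $\ip we=\rho(e)$ and $\ip wc\geq\rho(c)\geq\|\Gamma c\|_e$ on $C$. As $\Gamma\neq0$, we have $w\in C^+\setminus\{0\}$, so $\rho(e)>0$. Then $(\Gamma,w)/\rho(e)$ is a test pair with trace at least $\lambda$. This is impossible for $\lambda>\kappa_K(C,e)$.
\end{proof}

\begin{proposition}\label{prop:bounds}
We have $1\leq\kappa_+(C)\leq\frac12(1+\kappa(C))$ and $\kappa_+(C)\leq d^{3/4}$. If $d\geq2$, then $\kappa(C)\leq d-1$.
\end{proposition}
\begin{proof}
Let $(\Gamma,w)$ be a strict test pair for $K=C$. Then $0\preceq\Gamma c\preceq\ip wc e$ on $C$. So $(2\Gamma-e\otimes w,w)$ is a test pair for $K=\bR^d$, which proves the first bound.

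Write $\Gamma=\sum_jx_j\otimes v_j$ with non-zero $x_j\in C$ and $v_j\in C^+$, scaled so that $\ip w{x_j}=\ip{v_j}e=:m_j$. Then $\sum_jm_j^2=\ip w{\Gamma e}\leq1$. The matrix $G_{ij}=\ip{v_i}{x_j}$ has the same non-zero eigenvalues as $\Gamma$, and
\[
0\leq(G^2)_{ij}=\ip{v_i}{\Gamma x_j}\leq m_im_j .
\]
By Schur's inequality for $G^2$, the $d$ eigenvalues $\mu$ of $\Gamma$ satisfy $\sum|\mu|^4\leq\sum_{i,j}m_i^2m_j^2\leq1$. H\"older's inequality gives $\tr\Gamma\leq d^{3/4}$.

Now let $(\Gamma,w)$ be a test pair for $K=\bR^d$, and put $\Psi=\frac12(e\otimes w-\Gamma)$. Then $0\preceq\Psi c\preceq\ip wc e$ on $C$. We claim that every eigenvalue $\mu$ of $\Psi$ with $\operatorname{Re}\mu<0$ satisfies $|\mu|\leq\frac12$. Let $x\in\mathbb C^d$ be an eigenvector, extend $\ip\cdot\cdot$ bilinearly, and set
\[
m=\ip wx,\qquad V=\sup\sum_jp_j|\ip{u_j}x|^2 .
\]
The supremum is over all representations $w=\sum_jp_ju_j$ as a finite convex combination of points of $\Delta_e$. Let $u\in\Delta_e$. Both $\Psi^{\mathsf T}u$ and $w-\Psi^{\mathsf T}u$ lie in $C^+$. Hence they equal $pu'$ and $(1-p)u''$ for some $u',u''\in\Delta_e$ and $p\in[0,1]$, and Jensen's inequality gives
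\begin{equation}\label{eq:V}
|2\mu\ip ux-m|^2=|p\ip{u'}x-(1-p)\ip{u''}x|^2\leq V .
\end{equation}
If $V=0$, then $m=0$ and \eqref{eq:V} forces $\mu x=0$, which is false. So $V>0$. Average \eqref{eq:V} over a representation of $w$ and take the supremum over representations. This yields
\[
4|\mu|^2V+(1-4\operatorname{Re}\mu)|m|^2\leq V,
\]
and the claim follows.

A linear map that preserves a closed pointed solid cone has its spectral radius as an eigenvalue \cite{Bir67}. Let $r$ be the spectral radius of $\Psi$. The other $d-1$ eigenvalues have real part at least $-\min\{r,\frac12\}$. For $d\geq2$ it follows that
\[
\tr\Psi\geq r-(d-1)\min\{r,\tfrac12\}\geq1-\tfrac d2 .
\]
Thus $\tr\Gamma=1-2\tr\Psi\leq d-1$.
\end{proof}

\section{Dynamic programming under a closed preorder}\label{sec:dpp}

The value function collects the bounds that some control guarantees under every model:
\[
\cP_t(S_t)=\bigcup_{\varphi\in\fA^t(S_t)}U_t\big(\ell(S_T^\varphi)\big).
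\]
Its recursive counterpart is given by $\cB_T(S_T)=\ell(S_T)+\sL_T(C)$ and
\[
\cB_t(S_t)=\bigcup\Big\{U_t(X):\ \varphi_t\in\fA_t(S_t),\ X\in\cB_{t+1}\big(F(t,S_t,\varphi_t,Z_{t+1})\big)\Big\}.
\]
If suprema exist, then $U_t(X)$ is the supremum of the vectors $\bE^\theta_tX$ plus $\sL_t(C)$. Since suprema are monotone, $\cP_t$ and $\cB_t$ are then obtained by adding $\sL_t(C)$ to the sets called $\mathcal V_t$ and $\cB_t$ in \cite{CK24}.

\subsection{Weak Bellman's principle}

\begin{proposition}\label{prop:weak}
For every family $\Theta$, control problem, time $t$ and state $S_t$,
\[
\cB_t(S_t)=\bigcup_{\varphi\in\fA^t(S_t)}N_t\big(\ell(S_T^\varphi)\big)\subseteq\cP_t(S_t).
\]
\end{proposition}
\begin{proof}
By definition, $N_t(X)$ is the union of the sets $U_t(Y)$ over $Y\in N_{t+1}(X)$. Also, $\fA^t(S_t)$ consists of the controls $\varphi_t\in\fA_t(S_t)$ followed by an element of $\fA^{t+1}(S_{t+1}^{\varphi_t})$. The equality follows by backward induction, and the inclusion follows from \eqref{eq:NU}.
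\end{proof}

\subsection{Bellman's principle with optimal constants}

The main result reverses this inclusion up to a constant.

\begin{theorem}\label{th:main}
Let $\Theta$ be $m$-rectangular. The following hold for every control problem, time $t$ and state $S_t$.
\begin{enumerate}[(a)]
\item If $\varphi\in\fA^t(S_t)$ and $M,R\in\sL_t(\bR^d)$ satisfy
\[
M-R\preceq\bE_t^\theta[\ell(S_T^\varphi)]\preceq M+R\qquad\text{for all }\theta\in\Theta,
\]
then $M+\kappa(C)R\in\cl\cB_t(S_t)$.
\item If $\ell$ takes values in $C$, then $\kappa_+(C)\,\cP_t(S_t)\subseteq\cl\cB_t(S_t)\subseteq\cl\cP_t(S_t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar\kappa=\sup_e\kappa_K(C,e)$. We show that
\begin{equation}\label{eq:core}
X\in\sL_T(K),\quad R\in\sL_t(\bR^d),\quad -R\preceq\bE^\theta_tX\preceq R\ \text{ for all }\theta
\quad\Longrightarrow\quad\bar\kappa R\in\cl N_t(X).
\end{equation}
By Proposition~\ref{prop:weak}, (a) follows with $K=\bR^d$ and $X=\ell(S_T^\varphi)-M$. Part (b) follows with $K=C$, $X=\ell(S_T^\varphi)$ and any $R\in U_t(X)$.

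Fix $e_0\in\Int C$ and $\varepsilon>0$, and put $\lambda=\bar\kappa+\varepsilon$. Choose an $\sF_t$-measurable $R'$ with finitely many values such that $R+\varepsilon e_0\preceq R'\preceq R+3\varepsilon e_0$. Since $R\succeq0$, each value $e$ of $R'$ lies in $\Int C$. For each such $e$, take a $\lambda$-decomposition $(c_i,u_i)$ from Lemma~\ref{lem:dual} and define
\[
Y_s=\sum_i\big(\cE_s\ip{u_i}X\big)\,c_i\qquad\text{on }\{R'=e\},\quad t\leq s\leq T .
\]
By \eqref{eq:decomp}, $X\preceq Y_T$. By rectangularity, $\bE^\theta_s\cE_{s+1}\ip{u_i}X\leq\cE_s\ip{u_i}X$. Since $c_i\in C$ and $\{R'=e\}\in\sF_t$, it follows that $\bE_s^\theta Y_{s+1}\preceq Y_s$. So $Y$ is a recursive bound.

On $\{R'=e\}$ we have $\|\bE_t^\theta X\|_e\leq1$ for all $\theta$. Hence $\cE_t\ip{u_i}X\leq1$ and $Y_t\preceq\sum_ic_i\preceq\lambda e$ there. Therefore $\lambda R'\in N_t(X)$, and \eqref{eq:core} follows as $\varepsilon\to0$.
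\end{proof}

In (a), the recursive bound exceeds $M+R$ by at most $(d-2)R$ when $d\geq2$. The error thus depends on how much the models disagree, and not on the size of the loss. The next theorem shows that neither constant can be lowered for any cone.

\begin{theorem}\label{th:sharp}
Let $K\in\{\bR^d,C\}$, $e\in\Int C$ and $\lambda<\kappa_K(C,e)$. There exist a horizon $T$, a finite space $\Omega$, a finite $m$-rectangular family of models with full support, and $X\in\sL_T(K)$ such that
\[
-e\preceq\bE^\theta X\preceq e\quad\text{for all }\theta,\qquad\text{but}\qquad\lambda e\notin\cl N_0(X).
\]
\end{theorem}

In the construction, a model picks one of $k$ kernels in each round. Most rounds produce only a signal about this choice, and a rare round determines the loss. The signals are used to force the average choice of a model close to a fixed subspace, on which the expected loss is small. A recursive bound gains almost nothing from this restriction.

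\begin{proof}
\emph{Step 1: a finite test pair.}
Take a strict test pair $(\Gamma,w)$ with $\tr\Gamma>\lambda$, and write $\Gamma=\sum_jx_j\otimes v_j$ with $x_j\in K$ and $v_j\in C^+$. The compact set $\{c:|c|=1,\ \|\Gamma c\|_e\geq\ip wc\}$ misses $C$. It is therefore covered by finitely many half-spaces $\{c:\ip vc<0\}$ with $v\in C^+$. Append these vectors $v$ to the list, each with $x=0$. Next replace every $(x_j,v_j)$ by $(x_j/s,sv_j)$, with $s>0$ so small that the new vectors satisfy $w-\sum_jv_j\in C^+$. Append this difference too, with $x=0$. We obtain
\[
\Gamma=\sum_{j=1}^kx_j\otimes v_j,\qquad w=\sum_{j=1}^kv_j,
\]
and $\|\Gamma c\|_e<\ip wc$ whenever $c\neq0$ and $\ip{v_j}c\geq0$ for all $j$.

Let $H=\{(\ip{v_j}c)_{j\leq k}:c\in\bR^d\}$, and let $\Pi$ be the orthogonal projection of $\bR^k$ onto $H^\perp$. Suppose that $\alpha=(\ip{v_j}c)_j$ is non-negative and $\sum_j\alpha_j\leq1$. Then $\sum_j\alpha_jx_j=\Gamma c$ and $\ip wc\leq1$, so $\|\sum_j\alpha_jx_j\|_e<1$. By compactness there is $\varepsilon>0$ such that
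\begin{equation}\label{eq:near}
\alpha\in\bR^k_+,\quad\sum_j\alpha_j\leq1,\quad|\Pi\alpha|\leq\varepsilon
\qquad\Longrightarrow\qquad\Big\|\sum_j\alpha_jx_j\Big\|_e\leq1-\varepsilon .
\end{equation}

\emph{Step 2: the models and the loss.}
Let $\delta\in(0,1)$ and $T=\lceil\delta^{-2}\rceil$. Let $f_1,\dots,f_k$ be the standard basis of $\bR^k$. Each $Z_t$ is either a \emph{label} $j\in\{1,\dots,k\}$ or a \emph{signal} $\zeta\in\{\pm f_1,\dots,\pm f_k\}$, and $\Omega$ is the set of all paths. For $i=1,\dots,k$ define a strictly positive probability vector $p_i$ by
\[
p_i(j)=\delta\Big((1-\delta)\one_{\{i=j\}}+\frac\delta k\Big),\qquad
p_i(\zeta)=(1-\delta)\,\frac{2+\ip\zeta{\Pi f_i}}{4k}.
\]
A model $\theta$ assigns an index $\theta_t\in\{1,\dots,k\}$ to each history $(Z_1,\dots,Z_t)$, $0\leq t<T$. Under $\bQ_\theta$ the conditional law of $Z_{t+1}$ is $p_{\theta_t}$. Let $\Theta$ be the finite set of all such models. The choices at different histories are unconstrained, so $\Theta$ is $m$-rectangular.

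Let $W_t$ be the sum of the signals observed up to time $t$. Let $\tau$ be the first $t\geq1$ such that $Z_t$ is a label, or $|W_t|>\delta^{-3/4}$, or $t=T$. Put $X=x_j$ if $Z_\tau$ is the label $j$, and $X=0$ if $Z_\tau$ is a signal. Then $X\in\sL_T(K)$.

\emph{Step 3: the expected losses.}
Fix $\theta$. Put $\alpha_i=\delta\sum_{t<T}\bQ_\theta(\tau>t,\ \theta_t=i)$ and $\bar x=\frac1k\sum_jx_j$. The sum $\sum_i\alpha_i$ is the probability that $Z_\tau$ is a label, so it is at most one. Since $\sum_\zeta p_i(\zeta)\zeta=\frac{1-\delta}{2k}\Pi f_i$, summing over the rounds gives
\[
\bE^\theta X=(1-\delta)\sum_i\alpha_ix_i+\delta\Big(\sum_i\alpha_i\Big)\bar x,
\qquad
\bE^\theta W_\tau=\frac{1-\delta}{2k\delta}\,\Pi\alpha .
\]
As $|W_\tau|\leq\delta^{-3/4}+1$, we get $|\Pi\alpha|\leq2k(\delta^{1/4}+\delta)/(1-\delta)$. By \eqref{eq:near}, for all small $\delta$ and all $\theta$,
\[
\|\bE^\theta X\|_e\leq1-\varepsilon+\delta\|\bar x\|_e\leq1 .
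\]

\emph{Step 4: the recursive bounds.}
For every $c\in\bR^d$ we have $\sum_i\ip{v_i}c\,\Pi f_i=0$, by the definition of $H$. Hence
\begin{equation}\label{eq:blind}
\sum_ip_i(\zeta)v_i=\frac{1-\delta}{2k}\,w,\qquad
\sum_ip_i(j)v_i=\delta\tilde v_j,\quad\text{where }\tilde v_j=(1-\delta)v_j+\frac\delta kw\in C^+ .
\end{equation}
Put $g_\delta=\sum_j\ip{\tilde v_j}{x_j}=(1-\delta)\tr\Gamma+\delta\ip w{\bar x}$.

Let $Y$ be a recursive bound for $X$, and fix a history of length $t$ on which $\tau>t$. Write $Y_{t+1}(z)$ for the value of $Y_{t+1}$ when $Z_{t+1}=z$. For each $i$ we have $Y_t\succeq\sum_zp_i(z)Y_{t+1}(z)$. Pair this inequality with $v_i$ and sum over $i$. By \eqref{eq:NU}, $Y_{t+1}(j)\succeq x_j$ for each label $j$. So \eqref{eq:blind} gives
\begin{equation}\label{eq:step}
\ip w{Y_t}\geq\frac{1-\delta}{2k}\sum_\zeta\ip w{Y_{t+1}(\zeta)}+\delta g_\delta .
\end{equation}
Also $Y_\tau\succeq0$ when $Z_\tau$ is a signal, again by \eqref{eq:NU}.

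Let $\bP^*$ make the $Z_t$ independent, giving probability $(1-\delta)/(2k)$ to each signal and $\delta/k$ to each label. Backward induction in \eqref{eq:step} yields
\[
\ip w{Y_0}\geq g_\delta\,\bP^*(Z_\tau\text{ is a label}).
\]
Under $\bP^*$, $W$ is a martingale with increments of length at most one. Thus $\bE^*|W_\tau|^2\leq\bE^*\tau\leq1/\delta$, and Chebyshev's inequality gives
\[
\bP^*(Z_\tau\text{ is a signal})\leq\delta^{1/2}+(1-\delta)^T .
\]
The right side tends to zero, and $g_\delta\to\tr\Gamma$, as $\delta\to0$. For small $\delta$, the infimum of $\ip w\cdot$ over $N_0(X)$ therefore exceeds $\lambda=\ip w{\lambda e}$.
\end{proof}

\subsection{Strong Bellman's principle}

We now fix the cone and the models, and ask when the recursion loses nothing.

\begin{definition}
For $t<T$, let $A_t\in\sF_t$ be the essential union of the events $\{\cE_t\xi+\cE_t(-\xi)>0\}$ over $\xi\in\sL_{t+1}(\bR)$. We say that $\Theta$ has \emph{at most one uncertain node} if all $A_t$ are null, except possibly one that is an atom of its $\sigma$-algebra $\sF_t$.
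\end{definition}

Outside $A_t$, all models have the same one-step conditional expectations at time $t$. On a finite tree, the definition says that their transition probabilities differ at no more than one node. We will use the condition
\begin{equation}\label{eq:nondeg}
\inf_{\theta\in\Theta}\bQ_\theta(D)>0\qquad\text{for every non-null }D\in\sF_T ,
\end{equation}
which holds whenever $\Theta$ is finite.

\begin{theorem}\label{th:strong}
Consider the following statements.
\begin{enumerate}[(i)]
\item $\Theta$ is $m$-rectangular, and either $C$ is simplicial or $\Theta$ has at most one uncertain node.
\item $\cP_t(S_t)=\cB_t(S_t)$ for all control problems, times and states.
\item $\cl\cP_t(S_t)=\cl\cB_t(S_t)$ for all control problems, times and states.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). Under \eqref{eq:nondeg}, all three are equivalent.
\end{theorem}
\begin{proof}
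By Proposition~\ref{prop:weak}, (ii) says that $U_t(X)=N_t(X)$ for all $t$ and $X$, and (iii) says the same for the closures. Clearly (ii) implies (iii).

\medskip\noindent\emph{(i) implies (ii).}
Suppose that $C$ is generated by a basis $(c_i)$, with dual basis $(u_i)\subset C^+$. As in the proof of Theorem~\ref{th:main}, $Y_s=\sum_i(\cE_s\ip{u_i}X)c_i$ is a recursive bound. Every element of $U_t(X)$ dominates $Y_t$, and so lies in $N_t(X)$.

If all $A_t$ are null, the models coincide on $\sF_T$ and the claim is immediate. Suppose that the only non-null one is an atom $A=A_r$. We omit $\theta$ from conditional expectations that do not depend on it. Let $Y\in U_t(X)$. If $t\geq r$, then $Y$ followed by $\bE_sX$, $s>t$, is a recursive bound.

Let $t<r$. The models agree on $\sF_r$, and $\bE^\theta_rX=X'+\one_Ax_\theta$, where $x_\theta\in\bR^d$ and $X'$ vanishes on $A$ and does not depend on $\theta$. With $p=\bE_t\one_A$ we have $Y\succeq\bE_tX'+px_\theta$ for all $\theta$. Every event of $\sF_t$ contains $A$ or is disjoint from it, so $\{p>0\}$ is an atom of $\sF_t$. Let $m$ be the constant value of $(Y-\bE_tX')/p$ on this atom. Then $m\succeq x_\theta$ for all $\theta$, and $Y\succeq\bE_tX'+pm$. A recursive bound is given by
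\[
Y_t=Y,\qquad Y_s=\bE_s[X'+\one_Am]\quad(t<s\leq r),\qquad Y_s=\bE_sX\quad(s>r).
\]

\medskip\noindent\emph{(iii) implies (i) under \eqref{eq:nondeg}.}
Fix $e\in\Int C$. Let $\xi\in\sL_T(\bR)$ and $u\in\Delta_e$. By \eqref{eq:NU} at time $t+1$, every $Y\in N_t(\xi e)$ satisfies $\ip uY\geq\cE_t\cE_{t+1}\xi$. Since $(\cE_t\xi)e\in U_t(\xi e)$, statement (iii) gives $\cE_t\xi\geq\cE_t\cE_{t+1}\xi$. The opposite inequality always holds, so $\Theta$ is $m$-rectangular.

Suppose that $C$ is not simplicial and that $\Theta$ fails to have at most one uncertain node. Take $x_i,z_j,a,b,y,\gamma$ from Lemma~\ref{lem:riesz}. By \eqref{eq:closure}, it suffices to find $X$, $y_0\in U_0(X)$ and $\gamma'>0$ with $y_0+\gamma'e\notin N_0(X)$.

Call $\eta\in\sL_{t+1}(\bR)$ a \emph{bet} on $D\in\sF_t$ if it vanishes outside $D$ and $\cE_t\eta=\cE_t(-\eta)=\one_D$. Every non-null $\sF_t$-measurable subset of $A_t$ contains a non-null $D$ that carries a bet. Indeed, choose $\xi$ and $D$ so that $\cE_t\xi+\cE_t(-\xi)$ is bounded away from zero on $D$, and put
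\[
\eta=\frac{2\xi-\cE_t\xi+\cE_t(-\xi)}{\cE_t\xi+\cE_t(-\xi)}\qquad\text{on }D .
\]
We use losses $X=X'+\sum_l\eta_lb_l$, where $X'\in\sL_t(\bR^d)$, $b_l\in\bR^d$, and the $\eta_l$ are bets on one or two disjoint events $D_l$. For these, $\cE_t\ip uX=\ip u{X'}+\sum_l\one_{D_l}|\ip u{b_l}|$. Hence
\begin{equation}\label{eq:static}
\cE_0\ip uX=\cE_0\Big(\ip u{X'}+\sum_l\one_{D_l}|\ip u{b_l}|\Big),
\end{equation}
and by \eqref{eq:NU} every recursive bound $(Y_s)_{s\geq0}$ satisfies
\begin{equation}\label{eq:nested}
Y_t-X'\succeq\pm b_l\ \text{ on }D_l,\qquad Y_t-X'\succeq0\ \text{ elsewhere},\qquad Y_0\succeq\bE^\theta Y_t\ \text{ for all }\theta .
\end{equation}

\emph{Case 1: some non-null $A_t$ is not an atom.}
Choose bets $\eta_1,\eta_2$ on disjoint non-null events $D_1,D_2$. Let $G$ be the closure of $\{(\bQ_\theta(D_1),\bQ_\theta(D_2)):\theta\in\Theta\}$. Its support function is $\sigma(s)=\cE_0(s_1\one_{D_1}+s_2\one_{D_2})$. Take a point $s\in\bR^2$ where the convex function $\sigma$ is differentiable. Then $p=\nabla\sigma(s)$ lies in $G$ and $\sigma(s)=\ip sp$. By \eqref{eq:nondeg}, $p_1,p_2>0$. Put
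\[
X'=(s_1\one_{D_1}+s_2\one_{D_2})e,\qquad X=X'+\frac\varepsilon{p_1}\eta_1a+\frac\varepsilon{p_2}\eta_2b .
\]
By \eqref{eq:static}, uniformly in $u\in\Delta_e$,
\[
\cE_0\ip uX=\sigma(s)+\varepsilon\big(|\ip ua|+|\ip ub|\big)+o(\varepsilon)\leq\sigma(s)+\varepsilon\ip uy+o(\varepsilon).
\]
Fix $\varepsilon>0$ so small that $y_0=\sigma(s)e+\varepsilon(y+\frac\gamma2e)\in U_0(X)$.

Let $Y$ be a recursive bound. By \eqref{eq:nested}, the vectors
\[
g_\theta=\frac{p_1}\varepsilon\,\bE^\theta[Y_t-X'\mid D_1],\qquad h_\theta=\frac{p_2}\varepsilon\,\bE^\theta[Y_t-X'\mid D_2]
\]
satisfy $g_\theta\succeq\pm a$ and $h_\theta\succeq\pm b$. They are bounded uniformly in $\theta$. Choose a sequence of models along which $(\bQ_\theta(D_1),\bQ_\theta(D_2))\to p$, $g_\theta\to g$ and $h_\theta\to h$. In the limit, \eqref{eq:nested} gives $Y_0\succeq\sigma(s)e+\varepsilon(g+h)$. By Lemma~\ref{lem:riesz}(b), $y_0+\frac{\varepsilon\gamma}2e\notin N_0(X)$.

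In the remaining cases there are times $r<t$ such that $A_r$ is non-null and $D=A_t$ is an atom. Let $\eta$ be a bet on $D$. Put $p_1=\inf_\theta\bQ_\theta(D)>0$ and $p_2=\sup_\theta\bQ_\theta(D)$.

\emph{Case 2: $p_1<p_2$.}
Translate the four vectors $x_i,z_j$ by a common vector so that $p_1z_1=p_2z_2=:y_0$. This preserves Lemma~\ref{lem:riesz}. Let $X=\frac12\one_D(x_1+x_2)+\eta a$. For $u\in C^+$, \eqref{eq:static} gives
\[
\cE_0\ip uX=\max_{i,j}p_j\ip u{x_i}\leq\ip u{y_0},
\]
so $y_0\in U_0(X)$. For a recursive bound $Y$, let $m$ be the value of $Y_t$ on the atom $D$. By \eqref{eq:nested}, $m\succeq x_i$ and $Y_0\succeq p_jm$ for all $i,j$. If $Y_0=y_0+p_1\gamma e$, then $m\preceq z_j+\gamma e$, contrary to Lemma~\ref{lem:riesz}(a).

\emph{Case 3: $p_1=p_2$.}
Since $A_r$ is non-null, the models do not all agree on $\sF_t$. So there is $\xi\in\sL_t(\bR)$ with $\cE_0\xi=\cE_0(-\xi)=1$. Let $X=\xi a+\eta b/p_1$. By \eqref{eq:static}, $\cE_0\ip uX=|\ip ua|+|\ip ub|$, so $y\in U_0(X)$. For a recursive bound $Y$, let $h$ be the value of $p_1(Y_t-\xi a)$ on $D$. By \eqref{eq:nested}, $h\succeq\pm b$ and $Y_0-h\succeq(\bE^\theta\xi)a$ for all $\theta$. Hence $Y_0-h\succeq\pm a$. By Lemma~\ref{lem:riesz}(b), $y+\gamma e\notin N_0(X)$.
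\end{proof}

\begin{corollary}
Each of the equalities $\kappa(C)=1$ and $\kappa_+(C)=1$ holds if and only if $C$ is simplicial.
\end{corollary}
\begin{proof}
If $C$ is simplicial and $e\in\Int C$, scale its generators so that they sum to $e$. With the dual basis they form a $1$-decomposition, so $\kappa(C)=1$. By Proposition~\ref{prop:bounds}, $\kappa(C)=1$ implies $\kappa_+(C)=1$. Now let $\kappa_+(C)=1$. Adding a constant vector makes any bounded loss $C$-valued. So Theorem~\ref{th:main}(b) gives statement (iii) of Theorem~\ref{th:strong} for every $m$-rectangular family. A finite such family with two uncertain nodes then shows that $C$ is simplicial.
\end{proof}

\begin{remark}
Let $C$ be simplicial, with dual basis $(u_i)$. The supremum of the vectors $\bE_t^\theta X$ has coordinates $\cE_t\ip{u_i}X$. Hence $\preceq$-rectangularity coincides with $m$-rectangularity, as in \cite[Lemma 4.4]{CK24} for the orthant. By Theorem~\ref{th:strong}, for finite $\Theta$ this hypothesis is also necessary for the strong principle to hold in all problems. So is the existence of suprema, as soon as two nodes are uncertain.
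\end{remark}

\section{Dynamic programming under the Lorentz and Loewner orders}\label{sec:special}

By Theorems~\ref{th:main} and~\ref{th:sharp}, the following numbers give the exact worst-case error of the recursion, over all horizons and all $m$-rectangular families. The averages in the proof are the familiar ones from the study of isotropic quantum states.

\begin{proposition}\label{prop:values}
\begin{enumerate}[(a)]
\item Let $d\geq2$ and $C=\{(x_0,x)\in\bR\times\bR^{d-1}:\|x\|\leq x_0\}$ for any norm. Then $\kappa(C)=d-1$. For the Euclidean norm, $\kappa_+(C)=2(d-1)/d$.
\item For real positive semidefinite $n\times n$ matrices, $\kappa(C)=n$ and $\kappa_+(C)=(n+2)/3$.
\item For complex positive semidefinite $n\times n$ matrices, $\kappa_+(C)=(n+1)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Test pairs give lower bounds, and decompositions give upper bounds by Lemma~\ref{lem:dual}. The number $\kappa_K(C,e)$ is unchanged when a linear automorphism of $C$ is applied to $e$. For the Lorentz and semidefinite cones these act transitively on the interior, so one choice of $e$ suffices.

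(a) Take $e=w=(1,0)$, so that $\|(x_0,x)\|_e=|x_0|+\|x\|$. The map $\Gamma(x_0,x)=(0,x)$ satisfies \eqref{eq:test} and has trace $d-1$. Proposition~\ref{prop:bounds} gives the matching upper bound.

In the Euclidean case, let $v$ be uniform on the unit sphere of $\bR^{d-1}$. Put $\hat v=(1,v)$ and $\lambda=2(d-1)/d$, and let
\[
\Phi=\lambda\,\bE[\hat v\otimes\hat v]=\operatorname{diag}\big(\lambda,\tfrac2dI\big)\in\cS_C .
\]
The map $\Phi-\mathrm{Id}=\frac{d-2}d\operatorname{diag}(1,-I)$ sends $C$ into $C$, and $\bE[\lambda\hat v]=\lambda e$. So $(\lambda\hat v,\hat v)$ is a $\lambda$-decomposition. Moreover $(\Phi/2,w)$ is a test pair with trace $\lambda$.

(b) Take $e=I$ and $w=I/n$, so that $\|\cdot\|_e$ is the operator norm. Let $P$ be the orthogonal projection onto a uniformly random line in $\bR^n$. Then $\|{\pm P}\|_e^*=1$, $\bE P=I/n$, and
\[
\bE[\ip Px P]=\frac{2x+(\tr x)I}{n(n+2)} .
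\]
It follows that
\[
x=\bE\Big[\ip Px\,\tfrac{n(n+1)}2P\Big]+\bE\Big[\ip{-P}x\,\tfrac n2(I-P)\Big].
\]
This is an $n$-decomposition for $K=\bR^d$, because $\frac{n+1}2+\frac{n-1}2=n$. The identity map on symmetric matrices has trace $n(n+1)/2$, and the map $x\mapsto(\tr x)I$ has trace $n$. So $\Gamma x=(2x-(\tr x)I)/n$ has trace $n$, and it satisfies \eqref{eq:test}.

For $K=C$, let $\Phi x=\frac13(2x+(\tr x)I)=\frac{n(n+2)}3\bE[\ip PxP]$. For $x\in C$ we have $x\preceq\Phi x\preceq(\tr x)I$. Hence $(\frac{n(n+2)}3P,P)$ is an $\frac{n+2}3$-decomposition, and $(\Phi/n,w)$ is a test pair with trace $\frac{n+2}3$.

(c) For a uniformly random complex line, $\bE[\ip PxP]=(x+(\tr x)I)/(n(n+1))$. Repeat the last argument with $\Phi x=\frac12(x+(\tr x)I)$. The space has dimension $n^2$, so $\Phi/n$ has trace $\frac{n+1}2$.
\end{proof}

\begin{remark}
Part (a) shows that the bound $\kappa(C)\leq d-1$ is attained in every dimension $d\geq2$. It also gives $\kappa(C)=2$ for the octagonal cone without suprema in \cite[Example 2.4]{CK24}. We do not know the largest value of $\kappa_+(C)$ in a given dimension. For $d=n^2$ it lies between $(\sqrt d+1)/2$ and $d^{3/4}$.
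\end{remark}

\section{Example}\label{sec:example}

The proof of Theorem~\ref{th:sharp} uses long horizons. For some cones two periods are enough.

\begin{example}\label{ex:cube}
Let $T=2$ and $\Theta=\{-1,1\}^k$. Under $\bQ_\theta$, let $Z_1$ be uniform on $\{1,\dots,k\}$, and let $Z_2\in\{-1,1\}$ have conditional mean $\theta_i/2$ given $Z_1=i$. This family is $m$-rectangular and has $k$ uncertain nodes. For vectors $a_1,\dots,a_k$ and $X=2kZ_2\,a_{Z_1}$, we have $\bE^\theta X=\sum_i\theta_ia_i$. Therefore
\begin{align*}
U_0(X)&=\Big\{y:\ y\succeq\sum_i\theta_ia_i\text{ for all }\theta\in\Theta\Big\},\\
N_0(X)&=\Big\{y:\ y\succeq\sum_ig_i\text{ for some }g_i\succeq\pm a_i\Big\}.
\end{align*}

Take $k=d-1$, $C=\{(x_0,x):\|x\|_\infty\leq x_0\}$, $e=(1,0)$ and $a_i=(0,f_i)$, where $(f_i)$ is the standard basis of $\bR^{d-1}$. All expected losses lie between $-e$ and $e$. Every $g_i\succeq\pm a_i$ has first coordinate at least one, and $g_i=e$ is allowed. So $\lambda e\in N_0(X)$ exactly when $\lambda\geq d-1$, and the constant in Theorem~\ref{th:main}(a) is attained.

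For real symmetric $n\times n$ matrices with the Loewner order, $N_0(X)$ is the matrix cube relaxation of $U_0(X)$. By \cite{BN02}, $I\in U_0(X)$ implies $\frac\pi2\sqrt n\,I\in N_0(X)$ on this tree. Theorem~\ref{th:sharp} and Proposition~\ref{prop:values}(b) show that no bound of order $\sqrt n$ holds for all rectangular families: the optimal constant is $n$.
\end{example}

\end{document}
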